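# On the Penalty Weights That Learn Bayesian Networks from Polynomially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian networks are commonly learned by maximizing the log-likelihood minus a *penalty weight* times the number of parameters. Friedman and Yakhini bounded the sample complexity of this procedure in entropy distance. Their bound is exponential in the number $n$ of variables, and it is the same for all weights from constant to logarithmic. We ask which weights actually require exponentially many samples.

For binary variables we find a sharp threshold $c^*\approx0.612$ nats, or $0.883$ bits, per parameter. Consider targets of bounded in-degree whose conditional probabilities are at least $\mu$. A constant weight $c$ learns them from polynomially many samples if and only if $c>c^*$. When $c\le c^*$, even independent fair coins require $\Omega(2^n/n)$ samples. We also determine the degree of the polynomial for the standard weight $\frac12\log N$. For every $\mu\le1/64$ the sample complexity is $n^{\log_2(1/\mu)+o(1)}$, already when each variable of the target has at most two parents.

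## 1 Introduction

A *Bayesian network* (BN) can describe a distribution on $2^n$ instances with a number of parameters linear in $n$. One hopes that a distribution with so short a description can also be learned from few samples.

A standard learning method rests on the *minimum description length* (MDL) principle [Lam and Bacchus 1994]. Given $N$ samples, it scores each structure by its maximized log-likelihood, subtracts $\psi(N)$ for every parameter, and returns a best structure with its maximum-likelihood parameters. In natural logarithms, $\psi=1$ gives AIC and $\psi=\frac12\log N$ gives BIC. The method is told nothing about the complexity of the target. The penalty alone must keep the network small.

Friedman and Yakhini [1996] studied how many samples this procedure needs to come within entropy distance $\epsilon$ of the target. Their bound is polynomial in $1/\epsilon$. However, it contains the factors $2^n$ and $m^{-2}$, where the *skewness* $m\le2^{-n}$ is the smallest probability of an instance. It also treats all weights in $O(\log N)$ alike. Later work obtained bounds polynomial in $n$ for other learning procedures (see Section 5). This leaves a basic question about the original one: for which weights is it polynomial in $n$, and of what degree?

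Our first result locates the boundary exactly. For a Poisson variable $M$ of mean $\lambda$, let $\varphi(\lambda)=E[M\log(M/\lambda)]$, and define

$$c^*=\max_{\lambda>0}\,\bigl(2\varphi(\lambda)-\varphi(2\lambda)\bigr)\approx0.612 .$$

*A constant weight $c$ has polynomial sample complexity if and only if $c>c^*$.* In particular AIC is polynomial, and so is a charge of one bit per parameter. In $\mathcal L_1$ distance the transition is from exponential to nearly linear, and no assumption on skewness is needed.

The chi-square approximation would put the threshold at $\frac12$, the average gain from a useless parameter. The true threshold is higher because the search can choose tables with about three instances per row, where a useless parameter gains more. Table sizes are powers of two, and this has an unusual consequence. For weights slightly below $c^*$, the procedure alternates between success and failure as data accumulate, once in every doubling of $N$ from $n^3$ to $2^n$.

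Our second result concerns skewness, which we measure by the smallest conditional probability $\mu$ in the target network. With bounded in-degree, one might expect $\mu$ to affect only a constant factor. In fact it determines the degree. For BIC and every fixed $\mu\le1/64$, the sample complexity is

$$n^{\log_2(1/\mu)+o(1)}.$$

The reason is that the score can save parameters overall by giving one variable about $\log_2n$ parents. The rare rows of that variable's table then receive zero entries.

Section 2 fixes notation. Section 3 establishes the threshold, and Section 4 determines the degree. Section 5 compares the results with earlier work and describes their limits.

## 2 Learning Bayesian Networks

Let $X_1,\dots,X_n$ take values in $\{0,1\}$. Logarithms are natural unless a base is shown. A *structure* $G$ is a directed acyclic graph that gives each variable $X$ a parent set $\Pi_X$, of size $j_X$. A *family* is a pair $(X,\Pi)$ with $X\notin\Pi$. Its *cells* are the $2^{|\Pi|}$ assignments $\pi$ to $\Pi$. A BN attaches a distribution $\theta_{\cdot|\pi}$ of $X$ to each cell of each family $(X,\Pi_X)$, and describes the product of these conditional distributions. It has $|G|=\sum_X2^{j_X}$ parameters.

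The data $\mathbf u_1,\dots,\mathbf u_N$ are independent draws from a target $P$, which is described by a BN with structure $G^*$. We put $g=|G^*|\ge n$. Let $LL(Q)=\sum_t\log Q(\mathbf u_t)$, and let $LL(G)$ be its maximum over BNs with structure $G$. The procedure $Lrn_\psi$ chooses a structure $\hat G$ that maximizes

$$S_\psi(G)=LL(G)-\psi(N)\,|G|,$$

breaking ties by any fixed rule. It returns the distribution $\hat Q$ whose parameters on $\hat G$ are the observed conditional frequencies. Unobserved cells receive the value $\frac12$.

Error is measured by the entropy distance $D(P\|Q)=\sum_{\mathbf u}P(\mathbf u)\log\frac{P(\mathbf u)}{Q(\mathbf u)}$. We also use $H^2(P,Q)=\sum_{\mathbf u}(\sqrt{P(\mathbf u)}-\sqrt{Q(\mathbf u)})^2$ and the standard inequalities

$$\|P-Q\|_1^2\le4H^2(P,Q),\qquad D(P\|Q)\le\Bigl(2+\log\max_{\mathbf u}\tfrac{P(\mathbf u)}{Q(\mathbf u)}\Bigr)H^2(P,Q).\tag{1}$$

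For the second, see [Yang and Barron 1998].

A BN is *$\mu$-balanced* if all its conditional probabilities lie in $[\mu,1-\mu]$. Throughout, $a=\log_2(1/\mu)$. Fix $d$, $\mu\in(0,\frac12]$, $\epsilon>0$ and $\delta\in(0,\frac12]$. The *sample complexity* $N_\psi(n)$ is the least $N_0$ such that

$$\Pr\bigl(D(P\|\hat Q)>\epsilon\bigr)\le\delta$$

for all $N\ge N_0$ and all $\mu$-balanced targets with at most $n$ variables and at most $d$ parents per variable. Our upper bounds do not need $G^*$ to be minimal, that is, to have the fewest parameters among structures that describe $P$. Our lower bounds hold even if this is required.

We now separate the likelihood into two parts. If $A$ is binomial with parameters $M$ and $p$, define

$$V(M,p)=A\log\frac A{Mp}+(M-A)\log\frac{M-A}{M(1-p)},$$

where terms with a zero count vanish. This is the gain in log-likelihood from replacing $p$ by $A/M$. The *gain* $W(X,\Pi)$ of a family is the sum of these quantities over its cells. Here $M$ counts the instances in cell $\pi$, $A$ counts those with $X=1$, and $p=P(X=1\mid\pi)$. Given the sampled values of $\Pi$, the summands are independent. Let $P_G$ be the distribution with structure $G$ and parameters $P(x\mid\pi)$, chosen arbitrarily on null cells. Then

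$$LL(G)-LL(P)=\bigl(LL(P_G)-LL(P)\bigr)+\sum_XW(X,\Pi_X).\tag{2}$$

**Lemma 2.1:**

*(a) For fixed or random $M$, the variable $V=V(M,p)$ satisfies $Ee^{2V/3}\le5$, and $Ee^{\theta V}\le\exp(\theta EV+4\theta^2)$ for $0<\theta\le\frac12$.*

*(b) For any numbers $t_G$, with probability at least $1-\sum_Ge^{-t_G}$ every $G$ satisfies $LL(P_G)-LL(P)\le t_G$.*

**Proof:** We have $V\ge0$, and Chernoff's bound gives $\Pr(V>t)\le2e^{-t}$. Hence $Ee^{\theta V}\le1+2\theta/(1-\theta)$ for $0<\theta<1$. Also, as in [Agrawal 2022],

$$Ee^{\theta V}=1+\theta EV+\int_0^\infty\theta(e^{\theta t}-1)\Pr(V>t)\,dt\le1+\theta EV+\frac{2\theta^2}{1-\theta}.$$

Part (b) follows from Markov's inequality, since a likelihood ratio has mean at most 1. ∎

We use two further standard facts. The first is McDiarmid's inequality. If replacing one instance changes a statistic by at most $b$, then the statistic deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(Nb^2))$.

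The second concerns a *Poisson sample*, whose size is Poisson with mean $N$. In such a sample the counts of disjoint events are independent Poisson variables. Its size equals $N$ with probability at least $1/(e\sqrt N)$. Thus an upper bound on a probability carries over to samples of size $N$ at the cost of a factor $e\sqrt N$.

## 3 The Critical Penalty Weight

We first compute the mean gain of one cell in a Poisson sample. We then show that this mean governs the procedure, despite sampling noise and the search over all structures.

### 3.1 Treatment of the Idealized Case

Suppose the counts of ones and zeros in a cell are independent Poisson variables $A$ and $A'$, with means $\lambda$ and $\lambda'$. The gain of the cell is

$$A\log\frac A\lambda+A'\log\frac{A'}{\lambda'}-(A+A')\log\frac{A+A'}{\lambda+\lambda'},$$

so its mean is

$$f(\lambda,\lambda')=\varphi(\lambda)+\varphi(\lambda')-\varphi(\lambda+\lambda').$$

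Let $F(m)=f(m/2,m/2)$ be the mean gain of a fair cell with expected count $m$. Thus $c^*=\sup_mF(m)$.

**Lemma 3.1:** *We have $\varphi(0+)=0$ and $\varphi(\infty)=\frac12$. The derivative $\varphi'$ takes each value at most twice on $(0,\infty)$.*

**Proof:** For Poisson $M$ we have $\varphi(\lambda)=\lambda E\log\frac{M+1}\lambda$. Frullani's integral gives

$$E\log\frac{M+1}\lambda=\int_0^\infty\frac{e^{-\lambda t}-e^{-t}e^{-\lambda(1-e^{-t})}}t\,dt .$$

Cut the integral off at a small $t_0>0$, substitute $u=1-e^{-t}$ in the second term, and let $t_0\to0$. This yields

$$\varphi(\lambda)=\lambda\int_0^\infty e^{-\lambda u}w(u)\,du,\qquad w(u)=\begin{cases}\frac1u+\frac1{\log(1-u)}&u<1,\\ \frac1u&u\ge1.\end{cases}$$

The function $w$ is continuous and bounded, with $w(0+)=\frac12$ and $w(\infty)=0$. This gives the two limits.

On $(1,\infty)$ we have $w'<0$. On $(0,1)$ we have $w'>0$, because the derivative of $w(1-e^{-t})$ in $t$ is $t^{-2}-(2\sinh\frac t2)^{-2}>0$. Integration by parts gives $\varphi(\lambda)=\frac12+\int_0^\infty e^{-\lambda u}w'(u)\,du$. Hence

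$$\frac d{d\lambda}\bigl(e^\lambda\varphi''(\lambda)\bigr)=\int_0^\infty u^2e^{\lambda(1-u)}(1-u)w'(u)\,du>0 .$$

So $\varphi''$ has at most one zero, and Rolle's theorem completes the proof. ∎

**Proposition 3.2:**

*(a) $F$ is analytic and 1-Lipschitz, with $F(\infty)=\frac12$. It is below $\frac12$ on $[0,1]$ and above $\frac12$ on $[2,\infty)$.*

*(b) $F$ attains its supremum at some $m^*>1$, and $0.61<c^*<\log2$.*

*(c) $f(\lambda,\lambda')\le c^*$ for all $\lambda,\lambda'\ge0$.*

**Proof:** Let $v_M=EV(M,\frac12)$, so that $F(m)=e^{-m}\sum_Mv_Mm^M/M!$. We have $v_0=0$ and $v_1=v_2=\log2$. For $M\ge1$ and $z=2A/M-1$,

$$V(M,\tfrac12)=M\sum_{i\ge1}\frac{z^{2i}}{2i(2i-1)}\in\bigl[\tfrac12Mz^2,\ (\log2)Mz^2\bigr].$$

Since $EMz^2=1$, we get $\frac12\le v_M\le\log2$. Thus $F$ is analytic, and $F'(m)=E(v_{M+1}-v_M)$ lies in $[-1,1]$. Moreover,

$$\tfrac12+e^{-m}\Bigl((\log2-\tfrac12)(m+\tfrac{m^2}2)-\tfrac12\Bigr)\le F(m)\le(1-e^{-m})\log2 .$$

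Together with Lemma 3.1, this proves (a), the existence of $m^*$, and $c^*<\log2$. Direct evaluation shows that $v_3,\dots,v_7$ exceed $0.6472,\ 0.6081,\ 0.5806,\ 0.5621,\ 0.5496$, respectively. Using $v_M\ge\frac12$ for the remaining terms gives $F(3)>0.61$.

For (c), Lemma 3.1 shows that $f$ extends continuously to the compact square $[0,\infty]^2$. Let $\lambda_0\in[0,\infty]$ maximize $\varphi$. Every boundary value of $f$ is a value of $\varphi$, so it is at most

$$\varphi(\lambda_0)\le2\varphi(\lambda_0)-\varphi(2\lambda_0)\le c^*.$$

At an interior maximum, $\varphi'(\lambda)=\varphi'(\lambda')=\varphi'(\lambda+\lambda')$. Lemma 3.1 then forces $\lambda=\lambda'$, and the value is again at most $c^*$. ∎

So no cell gains more on average than the best fair cell. Numerically, $m^*\approx3.3$ and $c^*\approx0.612$. The proofs use only the bounds in (b).

### 3.2 Treatment of the Noisy Case

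Define the mean gain per parameter of a family by

$$\gamma(X,\Pi)=2^{-|\Pi|}\sum_\pi f\bigl(NP(X=1,\pi),\,NP(X=0,\pi)\bigr),$$

and let $\gamma$ be its maximum over all families. By Proposition 3.2, $\gamma\le c^*$ for every target and every $N$.

Put $\Lambda=\log(2nN/\delta)$ and fix $\eta\in(0,1]$. In this subsection $C$ denotes constants that depend only on $\eta$ and may differ between occurrences.

**Lemma 3.3:** *With probability at least $1-\delta/4$, every family $(X,\Pi)$ satisfies*

$$W(X,\Pi)\le\bigl(\gamma(X,\Pi)+\tfrac\eta4\bigr)2^j+C(j+1)\Lambda,\qquad j=|\Pi| .$$

**Proof:** In a Poisson sample, $W(X,\Pi)$ is a sum of $2^j$ independent cell gains, with total mean $\gamma(X,\Pi)2^j$. Lemma 2.1(a) with $\theta=\eta/16$ gives

$$\Pr\Bigl(W(X,\Pi)>\bigl(\gamma(X,\Pi)+\tfrac\eta4\bigr)2^j+\tfrac{16t}\eta\Bigr)\le e^{-t}.$$

Take $t=(j+1)\log n+\log(4e^2\sqrt N/\delta)$. There are at most $n^{j+1}/j!$ families with $j$ parents. Summing over families and multiplying by $e\sqrt N$ gives at most $\delta/4$. ∎

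**Theorem 3.4:** *Suppose $\psi=\psi(N)\ge\gamma+\eta$, as is the case whenever $\psi\ge c^*+\eta$. With probability at least $1-\delta$ the following hold.*

*(a) $|\hat G|\le K$, where $K=Cg\Lambda^2$.*

*(b) $\|P-\hat Q\|_1^2\le4H^2(P,\hat Q)\le Cg(\Lambda^3+\psi)/N$.*

*(c) If the target is $\mu$-balanced and $N\ge C\mu^{-1}K^a\Lambda\log K$, then $D(P\|\hat Q)\le Cng\Lambda(\Lambda^3+\psi)/N$.*

**Proof:** We exclude four events, each of probability at most $\delta/4$. The first is the failure of Lemma 3.3. The second is the failure of Lemma 2.1(b) for

$$t_G=\sum_X(1+j_X\log n)+\log(4/\delta).$$

Here $\sum_Ge^{-t_G}\le\delta/4$, because $\sum_\Pi n^{-|\Pi|}\le e$.

(a) Since $S_\psi(\hat G)\ge S_\psi(G^*)$ and $LL(G^*)\ge LL(P)$,

$$LL(\hat Q)-LL(P)\ge\psi\,(|\hat G|-g).\tag{3}$$

Combining this with (2) gives

$$\bigl(\psi-\gamma-\tfrac\eta4\bigr)|\hat G|\le\psi g+C\Lambda\sum_X(j_X+1).$$

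Because $j+1\le2\cdot2^{j/2}$, each term $C\Lambda(j+1)$ is at most $\frac\eta42^j+C\Lambda^2$, with a larger $C$. Therefore

$$\bigl(\psi-\gamma-\tfrac\eta2\bigr)|\hat G|\le\psi g+Cn\Lambda^2.$$

The coefficient on the left is at least $\eta/2$. Since $\gamma+\eta\le2$, it is also at least $\eta\psi/4$. As $n\le g$, this proves (a).

(b) We use a discretization argument of the kind in [Barron and Cover 1991]. Let $Q$ be described by a BN with structure $G$. Round each of its $2|G|$ entries up to a multiple of $1/(nN^2)$, and let $\bar Q\ge Q$ be the resulting product. Its total mass is at most $(1+\frac2{nN^2})^n\le1+9/N^2$. By Cauchy–Schwarz,

$$\sum\sqrt{P\bar Q}\le\sum\sqrt{PQ}+\sum\sqrt{P(\bar Q-Q)}\le1-\tfrac12H^2(P,Q)+\tfrac3N .$$

The variable $\exp\frac12(LL(\bar Q)-LL(P))$ has mean $(\sum\sqrt{P\bar Q})^N$. For each $G$ there are at most $(nN^2+1)^{2|G|}$ functions $\bar Q$. By Markov's inequality and a union bound, outside a third event all $G$ and $Q$ satisfy

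$$NH^2(P,Q)\le LL(P)-LL(Q)+2t_G+4|G|\log(nN^2+1)+6 .$$

Now apply (3), part (a), and $t_G\le C\Lambda|G|$.

(c) Generating the variables in the order of $G^*$ shows that any assignment to $r$ variables has probability at least $\mu^r$. Consider the assignments to at most $1+\log_2K$ variables. Each has probability at least $\mu K^{-a}$, and there are at most $(2n+1)^{1+\log_2K}$ of them. By the assumption on $N$, outside a fourth event they all occur in the sample.

By (a), every family of $\hat G$ has at most $1+\log_2K$ variables. Hence all learned entries are at least $1/N$, and $\hat Q\ge N^{-n}$ everywhere. The claim follows from (1) and (b). ∎

**Corollary 3.5:** *If $\liminf_N\psi(N)>c^*$ and $\psi(N)=O(\log N)$, then*

$$N_\psi(n)\le n^{\max(2,a)}(\log n)^{O(1)}.$$

**Proof:** Apply Theorem 3.4(c) with $g\le2^dn$. ∎

For the same weights, part (b) gives $\mathcal L_1$ error $\epsilon$ from $g/\epsilon^2$ samples, up to logarithmic factors. This holds for every target, whatever its in-degree and skewness.

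### 3.3 Behavior at and Below the Threshold

In this subsection $P$ is uniform and $\psi=c>0$ is constant. Then $P_G=P$ for all $G$, and (2) becomes

$$S_\psi(G)-LL(P)=\sum_X\bigl(W(X,\Pi_X)-c\,2^{j_X}\bigr).$$

We call each summand the *profit* of its family. A family with $j$ parents has $\gamma(X,\Pi)=F(N/2^j)$. This leads us to define

$$\Phi(x)=\sup_{j\in\mathbb Z}F(x/2^j).$$

Clearly $\Phi(2x)=\Phi(x)$ and $\max\Phi=c^*$. Also $\Phi\ge\min_{[2,4]}F>\frac12$. By Proposition 3.2(a), the supremum is therefore attained with $1<x/2^j\le m_0$, for an absolute constant $m_0$. In particular $\Phi$ is continuous. It is not constant, because the analytic function $F$ has only finitely many maximizers.

We say that the procedure *collapses* if there is a constant $\beta>0$ such that, with probability tending to 1 as $n\to\infty$, $\hat Q$ vanishes on at least a fraction $\beta$ of all instances. On that event $D(P\|\hat Q)=\infty$ and $\|P-\hat Q\|_1\ge\beta$.

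**Lemma 3.6:** *Fix $\alpha>0$ and let $N\ge n^3$. If, with probability tending to 1, $\hat G$ has a family with at least $\alpha N$ cells, then the procedure collapses.*

**Proof:** Call a cell a *singleton* if it contains exactly one instance. For large $n$, a parent set with $2^j\ge\alpha N$ cells has on average $N(1-2^{-j})^{N-1}\ge e^{-2/\alpha}N$ singletons. Replacing an instance changes their number by at most 2. By McDiarmid's inequality and a union bound over $2^n$ sets, with probability tending to 1 every such set has at least $\frac12e^{-2/\alpha}N$ singletons.

A family of $\hat G$ has profit at least $-c$, since otherwise deleting its parents would improve the score. Its gain is at most $N\log2$, so $2^j\le1+N/c$. Each singleton produces a zero entry, which excludes a fraction $2^{-j-1}$ of the instances. The excluded sets for different cells are disjoint, so together they cover a constant fraction. ∎

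**Theorem 3.7:** *Fix $c>0$ and $\eta\in(0,1]$. Let $P$ be uniform, and let $n\to\infty$ with $n^3\le N\le2^n$.*

*(a) If $c\ge\Phi(N)+\eta$, then $D(P\|\hat Q)\to0$ in probability.*

*(b) If $c\le\Phi(N)-\eta$, then the procedure collapses.*

*(c) If $c=c^*$ and $N=\lceil m^*2^k\rceil$ with $k=n-\lceil\log_2n\rceil$, then the procedure collapses.*

**Proof:** We apply the results of Section 3.2 with $\delta=1/n$, so that $\Lambda=O(\log N)$.

(a) Here $\gamma\le\Phi(N)$, $g=n$ and $a=1$. Theorem 3.4(c) bounds the distance by $O(n^2\log^4N/N)$, which tends to 0.

(b) Choose $j$ with $F(N/2^j)=\Phi(N)$ and $1<N/2^j\le m_0$. For large $n$ we have $0\le j\le n-1$. For each $X$, fix a set $\Pi$ of $j$ other variables.

The count of a cell is binomial, and its law is within total variation $N4^{-j}$ of the Poisson law with the same mean. Since $0\le v_M\le1$,

$$\bigl|EW(X,\Pi)-2^jF(N/2^j)\bigr|\le N/2^j .\tag{4}$$

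In terms of counts, $W=N\log2+\sum N_{x\pi}\log N_{x\pi}-\sum N_\pi\log N_\pi$. Replacing an instance therefore changes $W$ by $O(\log N)$. By McDiarmid's inequality, with probability tending to 1 all $n$ chosen families have profit at least $\eta2^j/2\ge2\alpha N$, where $\alpha=\eta/(4m_0)$.

Let $X$ be a variable without children in $\hat G$. It can be given any parent set without creating a cycle. Its family in $\hat G$ thus has profit at least $2\alpha N$. By Lemma 3.3, families with fewer than $\alpha N$ cells have gain at most $\alpha N+O(\log^2N)$. So the family of $X$ has at least $\alpha N$ cells, and Lemma 3.6 applies.

(c) At the threshold the fluctuations decide. Let $\Pi=\{X_1,\dots,X_k\}$, with cell counts $M_\pi$, and put $\bar W=\sum_\pi v_{M_\pi}$. By (4) and the Lipschitz property of $F$, we have $E\bar W=c^*2^k+O(1)$. Replacing an instance changes $\bar W$ by at most 2. Hence, for fixed $x>0$ and large $n$,

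$$\bar W\ge c^*2^k-x2^{k/2}$$

with probability at least $1-2e^{-\Omega(x^2)}$. The number of cells with $M_\pi=2$ has mean $\Theta(2^k)$. By McDiarmid's inequality again, it is $\Theta(2^k)$ with probability tending to 1.

Condition on sampled values of $\Pi$ with these two properties. The gains $W(X_i,\Pi)$ for $i>k$ are now independent, with mean $\bar W$. Each is a sum of $2^k$ independent terms, whose third moments are bounded by Lemma 2.1(a). Each has variance $\Theta(2^k)$, since a cell with two instances contributes $(\log2)^2$. By the Berry–Esseen theorem, each exceeds $c^*2^k+2^{k/2}$ with probability bounded below by a positive function of $x$.

Now $n-k\to\infty$ and $x$ is arbitrary. So with probability tending to 1 some family has profit at least $2^{k/2}$. Comparing with the structure that has only the edges of this family, we find that the total profit of $\hat G$ is at least $2^{k/2}-n$.

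Choose $\alpha$ so that $F(m)\le0.55$ for $m\ge1/\alpha$. Apply Lemma 3.3 with $\eta=0.2$. Since $c^*>0.6$, families with fewer than $\alpha N$ cells have profit at most $O(n^2)$. A structure made of such families has total profit at most $O(n^3)$. Hence $\hat G$ has a larger family, and Lemma 3.6 applies. ∎

We can now state the threshold.

**Theorem 3.8:** *Let $\psi=c>0$. For all fixed $d,\mu,\epsilon,\delta$, the sample complexity $N_\psi(n)$ is bounded by a polynomial in $n$ if $c>c^*$, and is $\Omega(2^n/n)$ if $c\le c^*$.*

**Proof:** The first claim is Corollary 3.5. For the second, the uniform target belongs to every class under consideration. Take $N$ as in Theorem 3.7(c). Then $N\ge2^n/(2n)$ and $\Phi(N)\to c^*$. Part (b) covers $c<c^*$, and part (c) covers $c=c^*$. ∎

Theorem 3.7 also gives the oscillation described in the introduction. Suppose $\min\Phi<c<c^*$; numerically, $\min\Phi\approx0.597$. For large $n$, every interval $[x,2x]\subseteq[n^3,2^n]$ then contains a range of sample sizes at which the procedure succeeds and a range at which it collapses.

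Add-one smoothing of the learned parameters does not repair the collapse. On singleton cells it makes the observed value twice as likely as the other. This gives two disjoint events with the same constant probability under $P$ and learned probabilities in ratio $2:1$. The $\mathcal L_1$ error therefore stays bounded away from zero.

## 4 Skewness and the Degree of the Polynomial

The term $n^a$ in Corollary 3.5 allows for a learned family with about $n$ cells, some of probability $\mu^{\log_2n}=n^{-a}$. This may seem too pessimistic when every table of the target has at most four cells. We now show that it happens.

**Theorem 4.1:** *Let $\psi=\frac12\log N$, $d\ge2$ and $0<\mu\le1/64$. Then*

$$N_\psi(n)=n^{\log_2(1/\mu)+o(1)}.$$

*More precisely, there are minimal $\mu$-balanced networks with at most two parents per variable, and sample sizes $N=n^{a-o(1)}$, for which $\Pr(D(P\|\hat Q)=\infty)\to1$.*

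The target will have two descriptions. One has small families. The other runs in the opposite direction, and has a few large families but fewer parameters in total. A small perturbation at the end makes the first description minimal.

### 4.1 The Target

Let $k$ be large, and put

$$h=k+\lceil\log_2k\rceil,\qquad\tau=1/k,\qquad p=\mu/(1-\tau),\qquad\rho=3/4 .$$

Asymptotic notation refers to $k\to\infty$ with $\mu$ fixed. We generate the variables in three stages.

*Trees.* Take $2k$ independent complete binary trees of depth $h$, with tops $T_i,T_i'$ for $1\le i\le k$. The leaves are independent fair coins. An internal node $X$ is generated from the two nodes $X',X''$ below it by

$$P(X=1\mid X',X'')=\tfrac38+\tfrac12X'X''.$$

Every tree variable is then a fair coin. We call $\{X,X',X''\}$ a *triple*. There are $s=2k(2^h-1)$ triples.

*Rare variables.* Generate $Y_i$ by $P(Y_i=1\mid T_i,T_i')=p\bigl(1+\tau(T_i+T_i'-1)\bigr)$. The $Y_i$ are independent, with mean $p$.

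*Ring.* For $y\in\{0,1\}$, let $\nu_y$ be the distribution on $\{0,1\}$ with $\nu_y(1)=\frac12(1+\tau(y-p))$. Define the stochastic matrix

$$A_y(z,z')=\rho\,1_{z=z'}+(1-\rho)\nu_y(z').$$

By induction on the number of factors,

$$(A_{y_1}\cdots A_{y_k})(z,z')=\rho^k1_{z=z'}+\sum_{i=1}^k(1-\rho)\rho^{k-i}\nu_{y_i}(z').\tag{5}$$

The trace is $1+\rho^k$, whatever the $y_i$. We may therefore generate $Z_1,\dots,Z_k$ from the $Y_i$ by

$$P(\mathbf z\mid\mathbf y)=\frac1{1+\rho^k}\prod_{i=1}^kA_{y_i}(z_{i-1},z_i),\qquad z_0=z_k .$$

In total there are $n=k2^{h+2}$ variables. Thus $\log_2n=k+O(\log k)$ and $s\le n/2$.

**Lemma 4.2:** *For large $k$ the following hold.*

*(a) $P$ is described by a $\mu$-balanced BN whose structure $G^*$ has at most two parents per variable.*

*(b) $P$ is described by a BN whose structure $G^\circ$ satisfies $|G^\circ|\le n+3s+2n/k$.*

*(c) For every ring variable $Z$ and every tree variable $R$, $\mathrm{Cov}_P(Z,R)=\Omega\bigl(k^{-4}(3/16)^k\bigr)$.*

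*(d) There is an absolute constant $\kappa>0$ with the following property. If $Q$ is described by a BN in which some triple is contained in no set $\{X\}\cup\Pi_X$, then $\|P-Q\|_1\ge\kappa$.*

**Proof:** (a) Let $\bar A=(1-p)A_0+pA_1$. Its diagonal entries are $\frac78$ and its other entries are $\frac18$. We can write

$$P(\mathbf y,\mathbf z)=\frac{\prod_i\bar A(z_{i-1},z_i)}{1+\rho^k}\ \prod_i\frac{P(y_i)A_{y_i}(z_{i-1},z_i)}{\bar A(z_{i-1},z_i)} .$$

Generate the ring first. Its marginal is a Markov field on a cycle, so $Z_i$ depends on its predecessors only through $Z_1$ and $Z_{i-1}$. Given all the other ring variables, each value of $Z_i$ has probability at least $1/(1+7^2)>\mu$. The same bound then holds given any subset of them.

Next generate $Y_i$ from $Z_{i-1}$ and $Z_i$. Since $A_y\ge(1-\tau)\bar A$ entrywise, its conditional probabilities are at least $p(1-\tau)=\mu$.

Finally generate the trees downward. Their law given the $Y_i$ and $Z_i$ is the product of the factors $P(T_i,T_i'\mid Y_i)$ and $P(X',X''\mid X)$. Give $X'$ the parent $X$, and give $X''$ the parents $X,X'$. Treat $T_i,T_i'$ below $Y_i$ in the same way. Each factor is obtained from the uniform distribution on two bits by a likelihood that varies by a ratio of at most 5. These conditional probabilities are therefore at least $\frac16$.

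(b) Use the order of the construction. Give each $Z_i$ all the rare variables as parents, together with $Z_1$ and $Z_{i-1}$ when $i>1$. This takes at most $n+3s+3k+k2^{k+2}$ parameters, and each of the last two terms is at most $n/k$.

(c) By (5) and cyclic symmetry, $E[Z\mid Y_1,\dots,Y_k]$ is affine in the $Y_i$, with every coefficient at least $\rho^k\tau/16$. Suppose $R$ lies in the tree of $T_i$; the case of $T_i'$ is the same. Each step from $R$ toward $T_i$ multiplies the covariance with $R$ by $\frac14$. Hence $\mathrm{Cov}(Y_i,R)\ge p\tau4^{-h-1}$. The other rare variables are independent of $R$, and $Z$ depends on the trees only through the rare variables. Multiplying the two bounds proves the claim.

(d) For a distribution $q$ on $\{0,1\}^3$, let $\Delta(q)$ be the product of its four values at points of even parity, minus the product of the other four. Fix an assignment $\mathbf v$ to the variables outside the triple.

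Every factor of $Q$ omits some variable of the triple, so it contributes equally to the two products. Thus $\Delta(Q(\cdot\mid\mathbf v))=0$. If $Q(\mathbf v)=0$, we take this conditional to be uniform.

In the construction of $P$, exactly one factor involves the whole triple, and it makes the ratio of the two products $(35/3)^{\pm1}$. Four factors involve some variable of the triple, and each varies by a ratio of at most 7 as the triple varies. So all values of $P(\cdot\mid\mathbf v)$ are at least $7^{-4}/8$, and $|\Delta(P(\cdot\mid\mathbf v))|$ is bounded below by an absolute constant.

Since $\Delta$ is Lipschitz, $\|P(\cdot\mid\mathbf v)-Q(\cdot\mid\mathbf v)\|_1$ is bounded below by an absolute constant for every $\mathbf v$. The average of this distance under $P$ is at most $2\|P-Q\|_1$. ∎

### 4.2 The Learned Network

**Proof of Theorem 4.1:** The upper bound is Corollary 3.5, since $a\ge6$. For the lower bound, put

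$$r=\lceil k^{2/3}\rceil,\qquad q=p^{k-r-2}(1-p)^2,\qquad N=\lceil1/q\rceil .$$

Then $N=n^{a-o(1)}$ and $\psi\ge(3-o(1))\log n$. Every assertion about the sample below holds with probability tending to 1.

*Step 1: $\hat G$ covers every triple.* Theorem 3.4(b), with $g\le4n$ and $\delta=1/k$, gives

$$\|P-\hat Q\|_1\le2^{-5k/2+o(k)}.\tag{6}$$

By Lemma 4.2(d), each triple is contained in some set $\{X\}\cup\Pi_X$ of $\hat G$. Assign it to one such $X$. Let $s_X$ be the number of triples assigned to $X$, and define the *excess*

$$e_X=2^{j_X}-1-3s_X,\qquad\mathcal E=\sum_Xe_X .$$

Then $|\hat G|=n+3s+\mathcal E$.

Any $l\ge1$ triples cover at least $2l+1$ variables. Indeed, their lower pairs are disjoint, and the upper node of a highest triple lies in none of those pairs. Hence $s_X\le\lfloor j_X/2\rfloor$. Checking $j_X\le2$ directly, and using $2^j-1-3\lfloor j/2\rfloor\ge2^{j-1}$ for $j\ge3$, we find two possibilities:

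- $e_X=0$, and either $X$ has no parents or $\{X\}\cup\Pi_X$ is a triple assigned to $X$;
- $j_X\ge1$ and $e_X\ge2^{j_X-1}\ge j_X$.

*Step 2: the total excess is small.* Let $\ell(X,\Pi)=0$ if $\{X\}\cup\Pi$ is a triple, and $\ell(X,\Pi)=|\Pi|\log n$ otherwise. Each variable lies in at most two triples, so $\sum_\Pi e^{-\ell(X,\Pi)}\le2+e<5$. By Lemma 2.1(b), except with probability $(5/e^2)^n$, every $G$ satisfies

$$LL(P_G)-LL(P)\le2n+\sum_X\ell(X,\Pi_X).$$

Next define

$$J_X=\max_\Pi\Bigl(\tfrac23W(X,\Pi)-2^{|\Pi|}\log5-\ell(X,\Pi)\Bigr).$$

Conditioning on the sampled values of $\Pi$ and applying Lemma 2.1(a) to each cell gives $Ee^{2W(X,\Pi)/3}\le5^{2^{|\Pi|}}$. Thus $E\max(J_X,0)\le Ee^{J_X}\le5$. By Markov's inequality, $\sum_XJ_X\le n\sqrt k$ except with probability $5/\sqrt k$.

By Step 1, the families of $\hat G$ satisfy $\ell(X,\Pi_X)\le e_X\log n$. Substituting these bounds in (2) gives

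$$LL(\hat G)-LL(P)\le\tfrac52\mathcal E\log n+3|\hat G|+O(n\sqrt k).$$

On the other hand, $S_\psi(\hat G)\ge S_\psi(G^\circ)$ gives

$$LL(\hat G)-LL(P)\ge\psi\,(\mathcal E-2n/k).$$

Since $\psi=O(k)$, we obtain $(\psi-\frac52\log n-3)\,\mathcal E\le O(n\sqrt k)$. The coefficient on the left is $\Omega(k)$, so

$$\mathcal E=O(n/\sqrt k).\tag{7}$$

This has two consequences. First, every variable has at most $1+\log_2n=k+O(\log k)$ parents in $\hat G$.

Second, all but $O(\sqrt k)$ of the trees contain a variable with no parents in $\hat G$. To see this, consider a tree that contains none. Of its $2^{h+1}-1$ variables, at most $2^h-1$ have zero excess, one for each of its triples. The tree therefore contributes at least $2^h=n/(4k)$ to $\mathcal E$, and (7) applies.

*Step 3: one variable has almost all the $Y_i$ as parents.* Let $Z$ be the first ring variable in a topological order of $\hat G$, and let $\Pi$ be its parent set. Then $\Pi$ contains no ring variable. Call $i$ *good* if both trees below $Y_i$ contain a variable with no parents in $\hat G$. We claim that for good $i$, either $Y_i\in\Pi$ or $\Pi$ meets both of these trees.

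Suppose not. Let $R$ be a parentless variable in one of these trees that $\Pi$ misses. Under $P$, the variable $R$ is independent of $\Pi$, because $\Pi$ avoids that tree, $Y_i$, and the ring. Let $\hat\theta(\Pi)$ be the learned probability of $Z=1$, and consider the function

$$\xi=\bigl(Z-\hat\theta(\Pi)\bigr)(2R-1)\in[-1,1].$$

In $\hat G$, the variable $R$ is not a descendant of $Z$, so $E_{\hat Q}\,\xi=0$. Under $P$, it is a fair coin independent of $\Pi$, so $E_P\,\xi=2\,\mathrm{Cov}_P(Z,R)$. By Lemma 4.2(c),

$$\|P-\hat Q\|_1=\Omega\bigl(k^{-4}(3/16)^k\bigr).$$

This contradicts (6), because $3/16>2^{-5/2}$. The claim follows.

Let $b$ be the number of rare variables in $\Pi$. All but $O(\sqrt k)$ indices are good, so

$$k+O(\log k)\ge|\Pi|\ge b+2\bigl(k-b-O(\sqrt k)\bigr).$$

Hence $b\ge k-O(\sqrt k)\ge k-r$.

*Step 4: the family of $Z$ has a singleton.* Fix a set of $k-r$ rare variables. It has $\binom{k-r}2$ assignments with exactly two zeros, each of probability $q$. Since $Nq\to1$, in a Poisson sample each of these occurs exactly once with probability at least $\frac13$, independently of the others. So in a sample of size $N$, the probability that some such set has no assignment occurring exactly once is at most

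$$2^k\cdot e\sqrt N\cdot(2/3)^{\binom{k-r}2}\to0 .$$

By Step 3, $\Pi$ contains such a set. Some instance is therefore alone in its cell of $(Z,\Pi)$, and the learned table has a zero entry. Since $P$ is positive, $D(P\|\hat Q)=\infty$.

*Step 5: minimality.* Consider the parameter vectors for $G^*$ in the box $[\mu,1-\mu]^{|G^*|}$. The parameters are smooth functions of the positive distribution they describe. So the vectors whose distribution is also described by a given smaller structure lie in a smooth image of a cube of lower dimension, which has measure zero. There are finitely many structures, so the vectors for which $G^*$ is minimal are dense in the box.

For fixed $k$ and $N$, the probability that $Lrn_\psi$ returns a zero entry is continuous in the target's parameters. We may thus replace the target by a minimal $\mu$-balanced one while changing that probability by at most $1/k$.

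Finally, for a general bound $n$ on the number of variables, take the largest $k$ whose construction fits. We still have $\log_2n=k+O(\log k)$, and the theorem follows. ∎

The growing exponent comes from the unrestricted search. Suppose the search is confined to structures with at most $d$ parents per variable. Then the proof of Theorem 3.4(c) needs only that all assignments to $d+1$ variables occur, and $n^2(\log n)^{O(1)}$ samples suffice for every fixed $\mu$.

## 5 Discussion

We have identified the constant weights for which MDL learning has polynomial sample complexity, and the degree of the polynomial for BIC. For the bound of Friedman and Yakhini [1996], this means that exponential dependence on $n$ is unavoidable in any statement covering all weights in $O(\log N)$. It disappears above $c^*$, but skewness remains in the exponent of $n$.

The closest later analysis of the same procedure that we know is by Zuk, Margel, and Domany [2006]. They use the same local measure of skewness and study recovery of the structure. Their constants are exponential in $n$, and they point to the treatment of all competing structures together, as $n$ grows, as a challenge. Bouckaert [1994] showed that MDL parent sets have size at most about $\log_2N$. That does not exclude the tables with $\Theta(N)$ cells, or the rare cells, that matter here.

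Polynomial bounds are known for learners that are given the structure [Dasgupta 1997] or a bound on the in-degree [Höffgen 1993]. Given a bound $g$ on the number of parameters, a tournament achieves $\mathcal L_1$ error $\epsilon$ with $\tilde O(g/\epsilon^2)$ samples [Bhattacharyya, Choo, Gayen, and Myrisiotis 2025]. Theorem 3.4(b) shows that the ordinary score achieves this order without knowing $g$, for every constant weight above $c^*$. In entropy distance, a mixture of networks learns bounded in-degree targets from $\tilde O(n/\epsilon)$ samples [Bhattacharyya, Gayen, George John, Sen, and Vinodchandran 2024]. By Theorem 4.1, BIC with maximum-likelihood parameters can be worse by an arbitrarily large power of $n$.

The idea of a minimal penalty is due to Birgé and Massart [2007]; see [Arlot 2019] for a survey. In Gaussian regression with a small collection of models, the threshold is half of Akaike's penalty, which is $\frac12$ in our units. It is also well known that the mean of the likelihood-ratio statistic departs from its chi-square value in sparse tables [Koehler and Larntz 1980; Paninski 2003]. Integral formulas like the one in Lemma 3.1 have been used for the Poisson entropy [Knessl 1998]. What we add is that the maximum of the sparse mean is the exact threshold for BN learning, uniformly over targets. The construction in Section 4 owes a general idea to Chickering, Heckerman, and Meek [2004], whose hardness proof uses components that make one ordering of the variables cheaper than another.

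Our two lower bounds differ in nature. The collapse in Section 3.3 occurs in $\mathcal L_1$ as well and survives add-one smoothing. The failure in Section 4 relies on entropy distance and maximum-likelihood parameters; by (6), the $\mathcal L_1$ error there is very small. We have treated only binary variables, and we have proved that the exponent $\log_2(1/\mu)$ is exact only for BIC with $\mu\le1/64$. For larger $\mu$, and for constant weights above $c^*$, Corollary 3.5 gives an upper bound and the exact degree remains open.
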